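# Maximal extractable value in additive AMMs with fees: swaps are easy, deposits are hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block producer can extract value from an automated market maker (AMM) by interleaving its own transactions with pending ones. Optimal attacks on pending swaps, deposits and redeems are known for constant product AMMs without fees. We solve the problem with fees, for an adversary who has unbounded capital and may use all three operations.

We assume fixed external prices and funded single-AMM transactions, with guards on swaps only. The swap rate function must be output-bounded, monotonic, additive and homogeneous, with a continuous positive marginal rate. Fees are either paid out on top of a reversible swap rate, or compounded into the reserves.

We show that the maximal extractable value is the value of a walk problem on a line. For each fixed semialgebraic swap rate function, it can be computed exactly in polynomial time when no deposits are pending. In general it has a fully polynomial approximation scheme, up to an exponentially small additive error. Pending deposits make exact computation NP-hard, already for the constant product with any fixed positive rational fee that is paid out. For the non-additive fee of Uniswap v2 we give upper and lower bounds.

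## 1. Introduction

Automated Market Makers (AMMs) are smart contracts that hold reserves of two token types. Users swap one type for the other, deposit both in exchange for shares, and redeem shares for reserves. The outcome of each operation depends on the state in which it runs. Whoever builds a block chooses that state, and can profit from the choice. The largest such profit is the *Maximal Extractable Value* (MEV) [DGK+20].

Bartoletti, Chiang and Lluch-Lafuente [BCL22a] model these three operations as a transition system, parameterised by a swap rate function. In [BCL22b] they find an optimal attack for constant product AMMs without fees. The adversary moves the AMM to the worst state for each victim in turn, and finally restores the market price. In [BCL22a] they suggest extending this attack to other swap rate functions.

Fees are the main obstacle to a general solution. They make every movement of the AMM costly, so victims can no longer be attacked independently. If the adversary only swaps, the problem becomes NP-hard even when all pending transactions are swaps [ZLS+24].

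In the model of [BCL22a], however, the adversary can also deposit. For a homogeneous swap rate function, the earnings of one share depend only on the path of the reserve ratio, and not on the size of the AMM. A large deposit therefore leaves the cost of manipulation unchanged, while it removes the price impact of the victims' swaps. We use this fact to determine the optimal attack. Pending swaps turn out to be easy to exploit optimally, and the computational difficulty lies in pending deposits.

### 1.1. Contributions

We work in the game of [BCL22b], extended with fees and general swap rates. The adversary has unbounded capital and block space, and external prices are fixed. Pending transactions are funded and involve one AMM each, and only swaps carry guards. Section 2 gives the conditions on swap rates and fees, which include additivity.

1. We prove that the MEV is the supremum of an explicit function over walks on a line (Theorem 3.4). The adversary approaches it with one deposit, followed by swaps.

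2. We give a normal form for these walks (Theorem 4.1). Without pending deposits, four monotone moves suffice for any number of victims. We derive a two-parameter formula for mempools of swaps. We also derive a closed formula for the fee-free case, which extends [BCL22b] beyond the constant product (Corollary 4.2).

3. For each fixed semialgebraic swap rate function, we compute the MEV of pending swaps and redeems exactly in polynomial time (Theorem 5.1). With deposits, we give a fully polynomial approximation scheme, up to an exponentially small additive error (Theorem 5.2).

4. We prove that pending deposits alone make the problem NP-hard, for a single constant product AMM that pays out any fixed positive rational fee (Theorem 5.3).

5. For the non-additive fee of Uniswap v2, we bound the MEV between the values of two walk problems, provided that swaps have positive guards (Theorem 6.1).

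All proofs are in the appendices.

### 1.2. Related Work

The closest work is [BCL22b], from which we take the game and the idea of counting the adversary's gain as the loss of everybody else. The optimality of fee-free sandwiches is machine-checked in [BMZ25]. The work [DBL26] solves the arbitrage problem under the Uniswap v2 fee, and notes that extending [BMZ25] to fees would likely take substantial work.

Zhang et al. [ZLS+24] study mempools of swaps and an adversary who only swaps. They give a polynomial algorithm without fees, and prove NP-hardness with fees. Theorem 5.1 is consistent with this, since our adversary has more moves. Li et al. [LZL+23] prove a similar dichotomy under a sequencing rule. Their arbitrage-free interval and potential function correspond to our band and to our function $h$. Attacks on several victims are also optimised in [WLL+23].

The adversarial use of liquidity is not new. Removing liquidity around a swap is analysed in [ZQT+21]. Adding it "just in time" to collect a victim's fee is observed in practice [LLH+23], and is optimised for individual swaps in [LTE+25]. Our contribution is to determine the optimum over all combinations of these moves against a whole mempool, and its complexity.

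Our walk problem is related to the travelling repairman problem on a line [ACP+86, CS08]. The approximation scheme prunes a dynamic program in the manner of [IK75]. The hardness proof passes through a half-product, a kind of quadratic function studied in [BB98].

## 2. The MEV game with fees

We write $a^+=\max(a,0)$.

### 2.1. AMM basics

**States and transactions.** Following [BCL22a], a state consists of wallets and AMMs. An AMM $\{r_0:\tau_0,\ r_1:\tau_1\}$ has positive reserves of two *atomic* tokens. Its shares are *minted* tokens, held in wallets, with total supply $S>0$. A user with sufficient balance can fire the following transactions.

- $\mathsf{dep}(v_0:\tau_0,v_1:\tau_1)$ requires $v_0,v_1>0$ and $v_0/v_1=r_0/r_1$. It adds these amounts to the reserves and mints $Sv_0/r_0$ shares.
- $\mathsf{rdm}(v)$ requires $0<v<S$. It burns $v$ shares and pays out $vr_i/S$ units of each $\tau_i$.
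- $\mathsf{swap}(x:\tau_i,y^{\min})$, with $x>0$, outputs $y=\phi x\cdot SX(\phi x,r_i,r_{1-i})$ units of $\tau_{1-i}$. It requires $y\ge y^{\min}$. The reserves become $r_i+\phi x$ and $r_{1-i}-y$. The remaining $(1-\phi)x$ units of $\tau_i$ are divided among the wallets in proportion to their shares.

Here $SX\ge0$ is the *swap rate function*, and $\phi\in(0,1]$. For $\phi=1$ these are the rules of [BCL22a] with guarded swaps.

**Swap rates.** We assume that $SX$ has four properties defined in [BCL22a]:

- *output-boundedness*: $x\,SX(x,r_0,r_1)<r_1$;
- *monotonicity*: $SX$ is nonincreasing in $x$ and $r_0$, and nondecreasing in $r_1$;
- *additivity*: if $y=x\,SX(x,r_0,r_1)$, then $(x+x')\,SX(x+x',r_0,r_1)=y+x'\,SX(x',r_0+x,r_1-y)$;
- *homogeneity*: $SX(ax,ar_0,ar_1)=SX(x,r_0,r_1)$ for $a>0$.

We also assume that $X(z)=\lim_{x\to0}SX(x,z,1)$ is finite, positive and continuous for $z>0$. We call $SX$ *reversible* if, for $\phi=1$, swapping back the output of a swap restores the reserves.

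**Fees.** We assume that one of two regimes applies.

- **Distributed fees.** $SX$ is reversible, and the fee is $1-\phi$. The main example is the constant product, $SX=r_1/(r_0+x)$.
- **Compounded fees.** Here $\phi=1$, and the fee is built into $SX$, so it stays in the reserves. We require $X(z)X(1/z)\le1$, which says that small round trips are not profitable.

An example of compounded fees is the constant mean rate with exponent $\kappa\in(0,1]$, used in both directions:

$$SX(x,r_0,r_1)=\frac{r_1}{x}\Big(1-\Big(\frac{r_0}{r_0+x}\Big)^{\kappa}\Big).\tag{2.1}$$

This is a constant product AMM that reinvests a fee $1-\kappa$ continuously along each swap.

### 2.2. The game

**Net worth.** Atomic tokens have fixed prices $P_0,P_1>0$, and a share is worth $(P_0r_0+P_1r_1)/S$. The *gain* of a user is the change in the worth of her wallet. The total worth of all wallets equals that of all atomic tokens in wallets and reserves, so gains sum to zero.

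**Mempools and blocks.** A *mempool* is a finite multiset of transactions on existing AMMs, sent by users other than the adversary $\mathsf M$. We assume that it is *funded*: the initial wallet of each user covers the total input of her pending transactions.

The adversary chooses an initial balance of atomic tokens and a *block*. This is an enabled sequence made of some of the pending transactions and any number of its own. The **MEV** is the supremum of the gain of $\mathsf M$ over these choices.

Since balances constrain nobody, different AMMs do not interact, and the MEV is the sum of their contributions. An AMM created by $\mathsf M$ contributes zero, as no other user touches it. From now on we fix one AMM and a mempool of $n$ transactions.

## 3. From blocks to walks

The *position* of the AMM is $z=r_0/r_1$, and $z_0$ denotes the initial position. The marginal rates for inputs $\tau_0$ and $\tau_1$ are

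$$R_0(z)=\phi X(z),\qquad R_1(z)=\phi X(1/z).$$

To treat the two regimes together, we define the *size* of a holding of shares and a function $\psi$.

| Fees | Size of a holding | $\psi(C)$ |
|---|---|---|
| distributed | its number of shares | $C$ |
| compounded | its worth at the start of the holding period | $e^C-1$ |

In both cases $\psi$ is increasing and convex, and $\psi(0)=0$. The next lemma shows that the gain of a holding depends neither on who moves the AMM, nor on how many other shares exist.

**Lemma 3.1 (Dynamics).** *There are $C^1$ functions $A,B$ on $(0,\infty)$ such that $A-B$ is nondecreasing, $A'$ has the sign of $P_0-P_1R_0$, and $B'$ has the sign of $P_0R_1-P_1$. With the* cost

$$c(z,z')=\begin{cases}A(z')-A(z)&\text{if }z'\ge z,\\ B(z')-B(z)&\text{if }z'\le z,\end{cases}$$

*the following hold.*

*(a) Deposits and redeems preserve the position and the reserves per share. Any other position can be reached by one swap.*

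*(b) A swap of $x:\tau_i$ from position $z$ to $z'$ outputs $xR_i(z'')$, for some $z''$ between $z$ and $z'$.*

*(c) A holding of size $q$, kept during swaps of total cost $C$, gains $q\psi(C)$, fees included.*

The *band* is the set of positions where $P_1R_0(z)\le P_0$ and $P_0R_1(z)\le P_1$. These positions offer no arbitrage.

**Lemma 3.2 (Costs).** *The cost satisfies $c(z,z'')\le c(z,z')+c(z',z'')$, with equality when $z'$ lies between $z$ and $z''$. The band is a nonempty interval, closed in $(0,\infty)$. If $\bar z$ is its point nearest to $z$, then*

$$h(z):=-\min_{z'}c(z,z')=-c(z,\bar z)\ \ge\ 0.$$

A *walk* is a finite sequence of positions, starting at $z_0$ unless stated otherwise. Each *move* between consecutive positions is traversed monotonically. A *stop* is any moment of this traversal, and $C(t,t')$ is the cost accumulated between stops $t$ and $t'$. The *range* of a walk is the interval that it visits.

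Among the initial shares of users other than $\mathsf M$, let $N$ be the size of those named in pending redeems, and let $s$ be the size of the rest. A pending deposit is enabled only at the position $u=v_0/v_1$. The size $q$ of the holding that it creates is determined by its parameters (see Appendix A).

**Definition 3.3 (Value of a walk).** Let $w$ be a walk with range $[a,b]$.

- The *loss* of a pending $\mathsf{swap}(x:\tau_i,y^{\min})$ is the maximum of $x\,(P_i-P_{1-i}R_i(z))^+$ over the $z\in[a,b]$ with $xR_i(z)\ge y^{\min}$. Let $G(a,b)$ be the sum of these losses.
- The *loss* of a pending deposit of size $q$ at position $u$ is the maximum of $q\,(-\psi(C(t,\mathrm{end})))^+$ over the stops $t$ at $u$. Let $\Pi(w)$ be the sum of these losses.

Empty maxima are zero. The *value* of $w$ is

$$\mathrm{val}(w)=G(a,b)+\Pi(w)-s\,\psi\big(C(\mathrm{start},\mathrm{end})\big)-N\,\psi\Big(\min_t C(\mathrm{start},t)\Big).\tag{3.1}$$

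In this definition pending swaps do not move the AMM, so any number of them can be served at the same stop. A large deposit by $\mathsf M$ makes this true in the limit.

**Theorem 3.4 (MEV as a walk problem).** *We have $\mathrm{MEV}=\sup_w\mathrm{val}(w)$. The supremum is approached by blocks in which $\mathsf M$ makes one initial deposit and afterwards only swaps.*

## 4. Structural properties of optimal attacks

A pending swap only needs the walk to visit a suitable position. A pending deposit also depends on *when* its position is visited, because the depositor earns fees on all later moves. The normal form reflects this difference.

Let $o=\bar z_0$. A *head* is a walk with at most four moves. A *tail* is a walk

$$(o,\,u_k,\,o,\,u_{k-1},\,o,\ \dots,\ o,\,u_1,\,\bar u_1).$$

Its *tips* $u_i$ are positions of pending deposits outside the band. On each side of the band, they get strictly closer to it as time advances. The two moves around a tip form an *excursion*.

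For a head $w_1$ ending at $o$ and a tail $w_2$, let $\mathrm{val}^*(w_1,w_2)$ be (3.1) for their concatenation, with the range and the minimum computed on $w_1$ alone. It is at most the value of the concatenation.

**Theorem 4.1 (Normal form).** *For every walk $w$, either $\mathrm{val}(w)\le\mathrm{val}(w_1)$ for some head $w_1$, or $\mathrm{val}(w)\le\mathrm{val}^*(w_1,w_2)$ for some head $w_1$ ending at $o$ and some tail $w_2$.*

*If no deposits are pending, the first case holds. If only deposits are pending and $z_0$ is in the band, the MEV is the maximum of $0$ and the values of all tails.*

**Corollary 4.2 (Explicit formulas).**

*(a) If only swaps are pending, then $\mathrm{MEV}=\sup_{a\le z_0\le b}\big(G(a,b)-s\,\psi(C_{ab})\big)$, where*

$$C_{ab}=\min\{\,c(z_0,a)+c(a,b)-h(b),\ \ c(z_0,b)+c(b,a)-h(a)\,\}.$$

*(b) If $SX$ is reversible and $\phi=1$, then, in the notation of the distributed regime,*

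$$\mathrm{MEV}=(s+N)\,h(z_0)+\sum_{\text{deposits}}q\,h(u)+\sum_{\text{swaps}}\big(xP_i-y^{\min}P_{1-i}\big)^+.$$

By part (a), the adversary pays for a single sweep of the range, however many swaps it attacks. The protection that fees give to one swap is thus shared with all the other swaps in the mempool.

**Example 4.3.** Take a constant product AMM $\{1000:\tau_0,\ 1000:\tau_1\}$ with $1000$ shares, prices $P_0=P_1=1$, and distributed fees with $1/\phi=1.0201$. Ten users each send $\mathsf{swap}(50:\tau_0,45)$.

The optimal walk goes from $1$ to $\phi/0.9$ and returns to the band. Each victim loses $5$ and the shareholders gain about $1.62$, so the MEV is about $48.38$. If $\mathsf M$ deposits only $9000$ units of each token and makes every guard tight, it already gains about $46.6$.

An adversary who never holds shares gains less than $40.15$. Indeed, each victim loses at most $5$, of which $50(1-\phi)$ goes to the shareholders, and the worth of the reserves cannot fall below its initial value. ◇

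## 5. The complexity of MEV

An instance consists of the reserves, shares, prices, $\phi$ and the mempool, given as rationals in binary.

### 5.1. Algorithms

Fix a swap rate function as in Section 2 whose graph is semialgebraic over $\mathbb Q$. Examples are the constant product, and (2.1) with rational $\kappa$.

**Theorem 5.1 (Swaps and redeems).** *If no deposits are pending, the MEV is a real algebraic number that can be computed in polynomial time. For $\eta\in(0,1)$, a walk of value at least $\mathrm{MEV}-\eta$ can be found in time polynomial in the input size and $\log(1/\eta)$.*

With deposits there can be exponentially many tails. We build them backwards in time, keeping only a few for each pair of outermost tips.

**Theorem 5.2 (Arbitrary mempools).** *For $\varepsilon,\eta\in(0,1)$, a walk of value at least $(1-\varepsilon)\mathrm{MEV}-\eta$ can be found in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.*

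The proof of Theorem 3.4 turns these walks into blocks, with an arbitrarily small further loss.

### 5.2. Hardness

Extending an excursion to capture one more deposit has two side effects. The earlier depositors earn fees on the extension, and the new depositor earns fees on all later moves. These interactions can encode PARTITION.

**Theorem 5.3 (Deposits).** *Fix a rational $\phi\in(0,1)$. For the constant product with distributed fees, deciding whether the MEV is at least a given rational is NP-hard. This holds even if only deposits are pending, $P_0=P_1$ and $z_0=1$.*

The reduction uses exponentially large reserve ratios, so it proves weak NP-hardness. A positive fee is essential to it, by Corollary 4.2(b).

## 6. Variants of the basic model

### 6.1. The Uniswap v2 fee

Uniswap v2 reinvests its fee at the end of each swap. In our notation it has $\phi=1$ and

$$SX(x,r_0,r_1)=\frac{\kappa r_1}{r_0+\kappa x},\qquad 0<\kappa<1.\tag{6.1}$$

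This function is not additive [DBL26], so the previous theorems do not apply to it. We obtain bounds in place of an exact value.

Let $U(z)=P_0\sqrt z+P_1/\sqrt z$. For $\mu\ge0$, let $F(\mu)$ be the supremum of (3.1), with sizes and $\psi$ as for compounded fees, and with

$$R_0(z)=\kappa/z,\qquad R_1(z)=\kappa z,\qquad c_\mu(z,z')=\log\frac{U(z')}{U(z)}+\frac\mu2\Big|\log\frac{z'}z\Big|.$$

For $\mu_0=(1-\kappa)/(1+\kappa)$, the number $F(\mu_0)$ is the MEV under (2.1), to which Section 5.1 applies when $\kappa$ is rational.

**Theorem 6.1 (Uniswap v2).** *Suppose that all pending swaps have $y^{\min}>0$. Let $[\zeta,\zeta e^D]$ contain $z_0$, $P_1/P_0$, the positions of all pending deposits, and the solution of $xR_i(z)=y^{\min}$ for each pending swap. Then, under (6.1),*

$$F(\mu_0)\ \le\ \mathrm{MEV}\ \le\ F\big((1-D/4)^+\mu_0\big).$$

For instance, if these positions are within $2\%$ of each other, the fee coefficients in the two bounds differ by at most $0.5\%$.

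### 6.2. Other variants

Bounding the capital of $\mathsf M$, charging for its transactions, or imposing a sequencing rule can only lower its gain. Theorem 3.4 therefore still gives an upper bound in these settings, though it need not be tight. We do not treat guards on deposits and redeems, or transactions routed through several AMMs.

## 7. Conclusions

For additive AMMs with fees and an adversary with unbounded capital, we have reduced MEV extraction to a walk problem on a line. For fixed semialgebraic swap rates, the problem is polynomial without pending deposits, and has an approximation scheme in general. Deposits make it NP-hard for the constant product with distributed fees. As Example 4.3 shows, an analysis that lets the adversary only swap can underestimate the MEV. The exact complexity under the Uniswap v2 fee remains open.

## Appendix A. Proofs for Section 3

### Proof of Lemma 3.1

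The claim on deposits and redeems follows from the rules. Let $y(x)=x\,SX(x,r_0,r_1)$ and $z(x)=(r_0+x)/(r_1-y(x))$. By additivity and monotonicity,

$$0\le y(x+x')-y(x)=x'\,SX(x',r_0+x,r_1-y(x))\le x'X(z(0)).$$

So $y$ is Lipschitz, and by homogeneity its right derivative is $X(z(x))$. This is continuous, hence $y$ is $C^1$. The position $z(x)$ increases continuously to infinity, and the other direction is symmetric. This proves (a), and the mean value theorem gives (b). Since $y$ is bounded and $X$ is nonincreasing, we also have $X(z)\to0$ as $z\to\infty$.

Let $\rho_i=r_i/S$. Along a swap with input $\tau_i$ we have $d\rho_0=-Y_i\,d\rho_1$, where $Y_0(z)=1/X(z)$ and $Y_1(z)=X(1/z)$. As $\rho_0=z\rho_1$, this gives

$$d\log\rho_1=-\frac{dz}{z+Y_i(z)}.\tag{A.1}$$

*Distributed fees.* The values of $SX$ for a swap and for its inverse have product $1$. By (b), letting the input tend to zero gives $X(z)X(1/z)=1$. Thus $Y_0=Y_1$, and by (A.1) the reserves per share are a function $\rho(z)$ of the position, with $\rho_0'>0>\rho_1'$.

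A swap of $x:\tau_0$ raises $\rho_0$ by $\phi x/S$ and pays $(1-\phi)x/S$ units of $\tau_0$ per share. The other direction is symmetric. So (c) holds with

$$A=P_0\rho_0/\phi+P_1\rho_1,\qquad B=P_0\rho_0+P_1\rho_1/\phi.$$

The difference $A-B=(1/\phi-1)(P_0\rho_0-P_1\rho_1)$ is nondecreasing. The signs of $A'$ and $B'$ follow from $\rho_1'=-X\rho_0'$. A deposit has size $v_0/\rho_0(v_0/v_1)$.

*Compounded fees.* A share is worth $\rho_1\cdot(P_0z+P_1)$. Define $A$ and $B$ by $A(1)=B(1)=0$ and

$$A'=\frac{P_0}{P_0z+P_1}-\frac1{z+Y_0},\qquad B'=\frac{P_0}{P_0z+P_1}-\frac1{z+Y_1}.$$

By (A.1), a swap multiplies the worth of a share by $e^{c(z,z')}$, which gives (c). The derivatives have the stated signs, and $A'\ge B'$ because $Y_1\le Y_0$. A deposit has size $P_0v_0+P_1v_1$. ∎

### Proof of Lemma 3.2

Since $A-B$ is nondecreasing, $c(z,z')=\max\{A(z')-A(z),\,B(z')-B(z)\}$. This gives the triangle inequality. The equality case follows from the definition of $c$.

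The sets $\{P_1R_0\le P_0\}$ and $\{P_0R_1\le P_1\}$ are closed rays in $(0,\infty)$, upward and downward respectively. They are nonempty because $X(z)\to0$ at infinity. They cover $(0,\infty)$ because $R_0R_1\le1$. By connectedness they intersect.

The function $A$ decreases below the band and is nondecreasing elsewhere. The function $B$ increases above the band and is nonincreasing elsewhere. Hence $\bar z$ minimises $c(z,\cdot)$. ∎

### Proof of Theorem 3.4

*Upper bound.* The swaps of a block trace a walk $w$. Since the mempool is funded, we can set aside distinct initial shares for each pending redeem. Deposits and redeems exchange assets of equal worth. By Lemma 3.1, the total gain of the users other than $\mathsf M$ is therefore the sum of:

- $s\,\psi(C(\mathrm{start},\mathrm{end}))$;
- $q\,\psi(C(\mathrm{start},t))$ for each redeem of size $q$ fired at stop $t$, taking $t=\mathrm{end}$ if it is not fired;
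- $q\,\psi(C(t,\mathrm{end}))$ for each deposit of size $q$ fired at stop $t$;
- $x(P_{1-i}R_i(z)-P_i)$ for each fired swap, where $z$ is in the range of $w$ and $xR_i(z)\ge y^{\min}$.

The gain of $\mathsf M$ is the opposite of this sum. Comparing with (3.1) term by term shows that it is at most $\mathrm{val}(w)$.

*Lower bound.* Fix $w$. Assign to each swap and deposit with positive loss a stop attaining that loss. Assign to all redeems a stop minimising $C(\mathrm{start},t)$.

Fix $\theta>0$. For each selected swap, assigned to a stop at position $z$, insert there a loop $(z,z',z)$. Take $z'=ze^{-\theta}$ if the input is $\tau_0$, and $z'=ze^{\theta}$ otherwise.

Now $\mathsf M$ deposits to obtain $\Lambda$ shares, and follows the new walk with its own swaps. It fires the selected deposits and the redeems at their stops, where they are enabled. It fires each selected swap at the point $z'$ of its loop.

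The reserves per share along the new walk are bounded below independently of $\Lambda$. So, for large $\Lambda$, each victim's swap ends between $z'$ and $z$, and $\mathsf M$ completes the loop. The victim's rate lies in $[R_i(z),R_i(z')]$, so her guard holds.

As $\theta\to0$, these rates tend to $R_i(z)$ and the costs of the loops tend to zero. By the decomposition above, the gain of $\mathsf M$ tends to $\mathrm{val}(w)$. ∎

## Appendix B. Proofs for Section 4

We use the following consequences of Lemma 3.2. A piece of a walk from $z$ to $z'$ costs at least $c(z,z')\ge-h(z)$. Loops have nonnegative cost, so the loss of a deposit is attained at the last visit to its position. Deposits in the band have zero loss, and we discard them.

### Proof of Theorem 4.1

Appending a move from the last position $z$ to $\bar z$ does not lower the value. So assume that $w$ ends in the band. Its range $[a,b]$ then contains $o$. Let $t_a,t_b$ be the last visits to $a,b$. By symmetry, assume $t_a\le t_b$.

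*The part up to $t_b$.* Let $t_r$ minimise $C(\mathrm{start},t)$. Let $p$ be its position if $t_r\le t_a$, and let $p=z_0$ otherwise. Replace the part of $w$ up to $t_b$ by $(z_0,p,a,b)$. This has range $[a,b]$ and costs no more.

It also reaches the position of $t_r$ at no greater cost. If $t_r\le t_a$ it does so at $p$, and otherwise on the move from $a$ to $b$.

Since $w$ crosses the whole range after $t_a$, no position has its last visit before $t_a$. A deposit at $u$ last visited between $t_a$ and $t_b$ is now visited on the move from $a$ to $b$. The cost from there to $b$ is $c(u,b)$, which is the least possible.

*The rest, if it avoids $o$.* In this case it stays in $(o,b]$. Replace it by the move $(b,\bar b)$, which has the least possible cost $-h(b)$. Each deposit $u$ that the rest visited lies on this move, with the least possible remaining cost $-h(u)$. We obtain a head of value at least $\mathrm{val}(w)$.

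*The rest, if it visits $o$.* Replace the part from $t_b$ to the first such visit by the move $(b,o)$, which completes the head. Deposits last visited in that part lie on this move, and their cost up to $o$ does not increase.

Cut what remains at its visits to $o$, so that each piece stays on one side of $o$. Delete the pieces that contain no last visit to a deposit. They start in the band, so their cost is nonnegative.

For each other piece, let $u$ be the farthest deposit last visited in it. Replace the piece by $(o,u,o)$, or by $(o,u,\bar u)$ if it is the last one kept. Each deposit last visited in the piece lies on the return move. By Lemma 3.2, neither its remaining cost nor the total cost increases.

A later tip on the same side is strictly closer to the band, since otherwise $w$ would have visited $u$ again. So the pieces kept, if any, form a tail $w_2$, and $\mathrm{val}(w)\le\mathrm{val}^*(w_1,w_2)$. If none is kept, the head alone suffices.

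If only deposits are pending and $z_0=o$, the range and the minimum play no role in (3.1). The cutting argument then applies to the whole walk. ∎

### Proof of Corollary 4.2

(a) A walk with range $[a,b]$ costs at least $C_{ab}$. Conversely, one of $(z_0,a,b,\bar b)$ and $(z_0,b,a,\bar a)$ costs $C_{ab}$, and its range contains $[a,b]$.

(b) Here $A=B$, so the cost of a piece of a walk depends only on its endpoints. For a walk ending in the band, the last two terms of (3.1) sum to $(s+N)h(z_0)$, and each visited deposit loses $qh(u)$.

Moreover, $X$ takes all positive values, because $X(z)X(1/z)=1$ and $X(z)\to0$ at infinity. Enlarging the range therefore brings the loss of each swap to its stated supremum. ∎

## Appendix C. Proofs for Section 5

We use cylindrical algebraic decomposition [BPR06, Chapter 11] in the following form. Consider first-order formulas over the reals with rational coefficients, a bounded number of variables and bounded degrees. Their quantifiers can be eliminated, and algebraic points satisfying them can be found, in polynomial time.

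### Proof of Theorem 5.1

By Theorems 3.4 and 4.1, it suffices to optimise over heads $(z_0,\dots,z_4)$. For later use, we also allow a continuation of cost $L$ after the head, and deposits whose losses are computed from visits in the head. The range and the minimum in (3.1) refer to the head.

Let $C_k$ be the cost from $z_k$ to the end, including $L$. Take as variables $z_1,\dots,z_4$ and the following quantities:

- the rates $R_0,R_1$ at the two ends of the range;
- $\psi(C_0)$ and $\psi(\min_tC(\mathrm{start},t))$;
- $\psi(A(z_k)+C_k)$ and $\psi(B(z_k)+C_k)$, for $k=1,\dots,4$.

The function $X$ is first-order definable from $SX$. So are $A,B$ for distributed fees and $e^A,e^B$ for compounded fees, since they are determined by the effects of single swaps. Hence one fixed formula relates all our variables. Its parameters are the reserves, the supply, the prices, $\phi$ and $\psi(L)$.

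The loss of a swap is piecewise affine in the extreme rates. Its pieces are determined by comparing these rates with $y^{\min}/x$ and $P_i/P_{1-i}$.

The last move visiting a deposit at $u$ is determined by comparing $u,z_0,\dots,z_4$. If it is move $k$ and goes upwards, the loss is

$$q\,\big(-\psi(A(z_k)+C_k-A(u))\big)^+.$$

For both choices of $\psi$, this is the positive part of an affine function of one variable. Downward moves are analogous, with $B$.

So the objective is affine on each face of an arrangement of $O(n+1)$ hyperplanes in bounded dimension. These faces can be enumerated in polynomial time. When the coefficients are rational, quantifier elimination gives the supremum on each face, and a point within $\eta$ of it.

Without deposits and with $L=0$, all coefficients are rational. This proves the theorem. ∎

### Proof of Theorem 5.2

We first describe the algorithm with exact numbers. Merge deposits at equal positions. Number the deposits on each side of the band from the nearest to the farthest. Put $h_0=h(z_0)$ and

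$$K(L)=s\,\big(\psi(L-h_0)-\psi(-h_0)\big).$$

This function is convex, and $K(0)=0$.

*Entries.* An *entry of type $(i,j)$* consists of a walk from $o$, its cost $L\ge0$, and a number $\Pi$. This number is a lower bound on the total loss, along that walk, of the first $i$ deposits above the band and the first $j$ below it.

The *net value* of the entry is $V=\Pi-K(L)$. Prefixing the move $(z_0,o)$ gives a walk of value at least $V-(s+N)\psi(-h_0)\ge V$. Hence

$$V\le\mathrm{MEV}.\tag{C.1}$$

We process types in increasing order of $i+j$. The candidates of a type are of three kinds.

1. The trivial walk, with $L=\Pi=0$.
2. For types $(i,0)$ and $(0,j)$ other than $(0,0)$, the tail with one excursion to the corresponding deposit, with its actual loss.
3. Extensions of entries kept for earlier types.

To extend an entry from type $(i,j)$ to $(i',j)$, with $i'>i$, prefix the excursion $(o,u_{i'},o)$. Here $u_k$ and $q_k$ denote the position and size of the $k$-th deposit above the band. With $e=c(o,u_{i'})+c(u_{i'},o)\ge0$, the new cost is $L+e$ and the new net value is

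$$V+\sum_{i<k\le i'}q_k\big(-\psi(c(u_k,o)+L)\big)^+-\big(K(L+e)-K(L)\big).\tag{C.2}$$

Extensions below the band are symmetric. By convexity of $K$, the quantity added to $V$ in (C.2) is nonincreasing in $L$.

*Pruning.* Let $V^*$ be the largest net value among the candidates of a type. Keep the trivial entry. If $V^*>0$, divide $(0,V^*]$ into $\lceil n/\varepsilon\rceil$ equal intervals. For each interval containing the net value of some candidate, keep one such candidate of least cost.

By (C.1), every candidate is matched by a kept entry whose cost is no greater and whose net value is smaller by at most $\varepsilon\,\mathrm{MEV}/n$. Candidates with $V\le0$ are matched by the trivial entry.

A tail has at most $n$ excursions. By induction using (C.2), a tail with outermost tips $(i,j)$, cost $L$ and net value $V$ is matched by a kept entry of type $(i,j)$ with

$$L'\le L,\qquad V'\ge V-\varepsilon\,\mathrm{MEV}.\tag{C.3}$$

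*Heads.* Let $w_1$ be a head ending at $o$, with range $[a,b]$ and cost $C$. Let $\Pi_{ij}(w_1,L)$ be the loss of the deposits beyond the first $i$ and $j$, computed from visits in $w_1$ followed by a further cost $L$. Define

$$\Phi_{ij}(w_1,L)=G(a,b)+\Pi_{ij}(w_1,L)-N\psi\Big(\min_{t\in w_1}C(\mathrm{start},t)\Big)-s\psi(C+L)+K(L).$$

Since $C\ge-h_0$ and $\psi$ is convex, $\Phi_{ij}$ is nonincreasing in $L$. The head followed by an entry has value at least $\Phi_{ij}(w_1,L)+V$. For a tail, this expression equals $\mathrm{val}^*$.

For each kept entry, we optimise $\Phi_{ij}$ over heads as in the proof of Theorem 5.1. We also optimise over heads alone, and return the best result. By Theorem 4.1 and (C.3), the supremum searched is at least $(1-\varepsilon)\mathrm{MEV}$. There are $O(n^3/\varepsilon)$ kept entries.

*Precision.* A deposit enters these computations through its rational position $u$, its size $q$, and the constants

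$$c(o,u)+c(u,o),\quad c(o,u)-h(u),\quad c(u,o),\quad -h(u),\quad -A(u),\quad -B(u).$$

Round $q$ down to a nonnegative rational. Round each constant up to a number whose image under $\psi$ is rational. Keep all errors below $\delta\le1/(n+1)$.

Rounding can only lower $V$ and $\Phi_{ij}+V$. So the computed values remain lower bounds, and (C.1) and (C.3) hold for the rounded problem. The numbers $\Pi$ and $\psi(L)$ are now rationals of polynomial length. Comparing net values involves at most the additional number $e^{-h_0}$, in the compounded regime, which is algebraic of bounded degree.

It remains to bound the effect of rounding on heads and head–tail pairs of nonnegative value. These suffice, since the trivial walk has value zero. Each argument of $\psi$ changes by at most $(n+1)\delta$.

The loss of a deposit is $q$-Lipschitz in this argument, and its coefficient of $q$ is at most $h(u)$. For distributed fees, the term with $s$ is linear. For compounded fees, nonnegativity of the value bounds $s\,e^{C(\mathrm{start},\mathrm{end})}$ by $s+N$ plus the worth of the inputs of the pending swaps and deposits.

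All these bounds are at most exponential in a polynomial of the input size, since the numbers $q$ and $h(u)$ are algebraic of bounded degree and polynomial bit length. A polynomial value of $\log(1/\delta)$ therefore makes the total error at most $\eta/2$. Optimising heads to within $\eta/2$ completes the proof. ∎

### Proof of Theorem 5.3

Take $P_0=P_1=1$ and the AMM $\{s:\tau_0,\ s:\tau_1\}$, with $s$ shares held by one passive user. Put $\gamma=1/\phi$ and $g=\gamma-1$. Then

$$\rho(z)=(\sqrt z,1/\sqrt z),\qquad A=\gamma\sqrt z+1/\sqrt z,\qquad B=\sqrt z+\gamma/\sqrt z.$$

The band is $[1/\gamma,\gamma]$, and $o=z_0=1$.

**Step 1: the value of a tail.** A position $u=v^{\pm2}$, with $v>\sqrt\gamma$, has *depth* $p=v-1/v$. A deposit of size $q$ at $u$ is $\mathsf{dep}(q\sqrt u:\tau_0,\ q/\sqrt u:\tau_1)$. Direct computation gives

$$h(u)=v+\gamma/v-2\sqrt\gamma,\qquad c(1,u)+c(u,1)=gp,\qquad c(u,1)+h(u)=(\sqrt\gamma-1)^2.$$

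Write $H(p)=h(u)/g$. Since $p\le v\le p+1$, we have $(p-2\sqrt\gamma)/g\le H(p)\le p/g$.

Number the excursions of a tail backwards in time, and let $t_1,t_2,\dots$ be the depths of their tips. For a visited deposit, let $T$ be the sum of the $t_k$ numbered below the first excursion that reaches it. The value of the tail is $s(\sqrt\gamma-1)^2$ plus $g$ times its *score*,

$$\sum_{\text{visited deposits}}q\,(H(p)-T)^+-s\sum_kt_k.\tag{C.4}$$

By Theorem 4.1, it suffices to maximise the score.

**Step 2: the instance.** PARTITION gives positive integers $a_1,\dots,a_m$ and asks whether

$$\Delta=\min_{\sigma\in\{\pm1\}^m}\Big|\sum_j\sigma_ja_j\Big|$$

is zero. We build an instance with real data, and round it in Step 6.

Let $\nu=3m$ and $\beta=\beta_0\nu$, where $\beta_0$ is a sufficiently large integer depending only on $\phi$. Constants in $O(\cdot)$ also depend only on $\phi$. For $1\le i\le\nu$ and $1\le j\le m$, put

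$$p_i=\beta^i,\quad \lambda=\beta^{-2},\quad \chi_i=g\beta^{-2i-1},\quad \omega_j=\chi_{3j-2},\quad \epsilon_0=\frac{\lambda^2\omega_m}{100\sum_ja_j},\quad \alpha_j=\epsilon_0a_j.$$

The indices $3j-2,3j-1,3j$ form *triple $j$*, for which we set

$$\begin{aligned}(\delta_{3j-2},\delta_{3j-1},\delta_{3j})&=(\lambda,\ 1+\lambda,\ 1+\alpha_j),\\ (q_{3j-2},q_{3j-1},q_{3j})&=(\lambda\omega_j,\ \lambda(1+\lambda)\omega_j,\ \lambda^2\omega_j+\alpha_j).\end{aligned}$$

Then $0<\delta_i\le2$ and $\chi_i\le q_i/\delta_i\le1.01\chi_i$. Define $W_0=1/\beta$ and

$$W_i=\frac{q_i}{\delta_i}\Big(H(p_i+\delta_i)-\sum_{k<i}p_k-\frac12\sum_{k<i}\delta_k\Big)-\frac12\sum_{k>i}q_k.\tag{C.5}$$

The bracket is $(\beta^i/g)(1+O(1/\beta))$, and the last sum is $O(\beta^{-2i-3})$. Hence

$$\tfrac12\beta^{-i-1}\le W_i\le2\beta^{-i-1},\qquad Q_i:=W_{i-1}-W_i\ge\tfrac14\beta^{-i}.$$

Let $s=W_\nu$, so that $W_i=s+\sum_{k>i}Q_k$. For each $i$ the mempool contains two deposits:

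- an *anchor* of size $Q_i$ at depth $p_i$;
- a *satellite* of size $q_i$ at depth $p_i+\delta_i$.

Both lie above the band for odd $i$, and below it for even $i$.

**Step 3: canonical tails.** For $x\in\{0,1\}^\nu$, the *canonical tail* has $\nu$ excursions. The $i$-th goes to anchor $i$ if $x_i=0$, and to satellite $i$ if $x_i=1$.

For large $\beta$, all anchors and all satellites with $x_i=1$ have positive loss. A satellite with $x_i=0$ has zero loss: either it is not visited, or $T\ge p_{i+1}>H(p_i+\delta_i)$.

Let $S_0=\sum_iQ_iH(p_i)-\sum_ip_iW_i$ and $\xi_i=2x_i-1$. By (C.4) and (C.5), the score is

$$S_0+\sum_{k<i}\delta_kq_i\Big(\frac{x_k+x_i}2-x_kx_i\Big)=S_0+\frac14\sum_{k<i}\delta_kq_i-\frac14E(\xi),\tag{C.6}$$

where $E(\xi)=\sum_{k<i}\delta_kq_i\,\xi_k\xi_i$.

**Step 4: some canonical tail is optimal.** We have

$$Q_iH(p_i)\ge\frac1{8g},\qquad\sum_ip_iW_i\le\frac2{\beta_0},\qquad\sum_iq_iH(p_i+\delta_i)=O(1/\beta).$$

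So $S_0>0$, and a tail in which some anchor has zero loss scores less than $S_0$, the score for $x=0$.

Consider then a tail in which all anchors have positive loss. Let $e_i$ be the lowest number of an excursion reaching anchor $i$. The tips numbered below $e_i$ have total depth less than $H(p_i)<p_{i+1}$. Excursion $e_{i+1}$ has depth at least $p_{i+1}$ and lies on the other side. Hence $e_1<\dots<e_\nu$. In particular, excursion $e_i$ does not reach anchor $i+2$, so its depth is $p_i$ or $p_i+\delta_i$.

Any other excursion has its tip at some satellite $i$, and is numbered above $e_i$. That satellite is the only deposit it is the first to reach. If it is numbered above $e_{i+1}$, the satellite has zero loss, and we delete the excursion.

After these deletions, each remaining extra excursion directly follows its $e_i$. We replace the two by one excursion to satellite $i$. Neither operation lowers the score, and the result is canonical.

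**Step 5: minimising $E$.** Let $d_j$ and $f_j$ be the sums of $\delta_i\xi_i$ and of $q_i\xi_i$ over triple $j$. Let $E_j$ collect the terms of $E$ with both indices in that triple. Then

$$E=\sum_j\Big(E_j+d_j\sum_{l>j}f_l\Big).$$

Call a triple *good* if its signs are $\sigma_j(1,-1,1)$ for some $\sigma_j=\pm1$. For a good triple, $d_j=f_j=\sigma_j\alpha_j$, and $E_j$ has a value $E_j^*$ independent of $\sigma_j$.

Write $J_{12},J_{13},J_{23}$ for the coefficients in $E_j$. Up to a global sign there are three other patterns. They exceed $E_j^*$ by $2(J_{12}+J_{23})$, $2(J_{12}-J_{13})$ and $2(J_{23}-J_{13})$. Since

$$J_{12}-J_{13}=\lambda(\lambda\omega_j-\alpha_j),\qquad J_{23}-J_{13}=\lambda^2\omega_j+\alpha_j,$$

each excess is at least $\lambda^2\omega_j$.

For all signs we have $|d_j|\le3$ and $|f_j|\le3\lambda\omega_j$. As $\omega_{j+1}=\lambda^3\omega_j$, it follows that $\sum_{l>j}|f_l|\le6\lambda^4\omega_j\le1$.

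Put $\alpha=\sum_j\alpha_j=\lambda^2\omega_m/100$ and $E^*=\sum_jE_j^*$. A good triple contributes at least $E_j^*-\alpha_j$ to $E$. Any other triple contributes at least

$$E_j^*+\lambda^2\omega_j-18\lambda^4\omega_j\ \ge\ E_j^*+50\alpha.$$

So $E\ge E^*+49\alpha$ unless all triples are good. If they are all good, then

$$E=E^*+\frac{\epsilon_0^2}2\Big(\sum_j\sigma_ja_j\Big)^2-\frac12\sum_j\alpha_j^2\ \le\ E^*+\alpha.$$

Together with (C.6), this gives $\mathrm{MEV}=V_0-g\epsilon_0^2\Delta^2/8$, where

$$V_0=s(\sqrt\gamma-1)^2+g\Big(S_0+\frac14\sum_{k<i}\delta_kq_i-\frac14E^*+\frac18\sum_j\alpha_j^2\Big).$$

**Step 6: rounding.** The numbers $v$, the sizes, $s$ and $V_0$ can be approximated to polynomially many digits in polynomial time. The quantities $1/\epsilon_0$, $p_\nu$, the inverses of the sizes and of $s$, and the inverses of the gaps between depths are all at most exponential in a polynomial of the input size.

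Round the numbers $v$, the sizes and $s$ to rationals with polynomially many digits. This preserves positivity and the order of the deposits, and hence the possible sequences of tips. By (C.4), enough digits ensure that the value of every tail changes by less than $g\epsilon_0^2/64$.

The rounded instance is rational. Choose a rational threshold within $g\epsilon_0^2/64$ of $V_0-g\epsilon_0^2/16$. The MEV is at least this threshold if and only if $\Delta=0$. ∎

## Appendix D. Proofs for Section 6

### Proof of Theorem 6.1

Let $k=\sqrt{r_0r_1}/S$, so that a share is worth $kU(z)$. Deposits and redeems preserve $k$. Consider a swap of $x:\tau_0$, the other direction being symmetric. With $t=x/r_0$,

$$d:=\log\frac{z'}z=\log\big((1+t)(1+\kappa t)\big),\qquad \ell:=\log\frac{k'}k=\frac12\log\frac{1+t}{1+\kappa t}.$$

The rate of the swap is $\kappa/(z(1+\kappa t))$, which lies between $R_0(z')$ and $R_0(z)$. So Lemma 3.1(a) and (b) still hold.

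The derivative of $\ell$ with respect to $d$ is $(1-\kappa)/(2(1+\kappa+2\kappa t))$. Squaring and using $4\kappa\le(1+\kappa)^2$ shows that

$$1+\kappa\ \le\ 1+\kappa+2\kappa t\ \le\ (1+\kappa)\,e^{d/2}.$$

Integrating, we obtain

$$\mu_0\,(1-e^{-d/2})\ \le\ \ell\ \le\ \mu_0d/2.\tag{D.1}$$

The decomposition of gains in the proof of Theorem 3.4 remains valid, if each swap is given its actual cost $\log(U(z')/U(z))+\ell$.

*Lower bound.* Use the block constructed in that proof. The reserves per share stay bounded below, because $k$ never decreases. By (D.1), each swap costs at most $c_{\mu_0}(z,z')$. Since $\psi$ is increasing, $\mathrm{MEV}\ge F(\mu_0)$.

*Upper bound.* Take any block, and project the positions of its walk onto $I=[\zeta,\zeta e^D]$. A move of logarithmic length $d$ becomes one of length $d'\le\min(d,D)$. With $\mu=(1-D/4)^+\mu_0$, inequality (D.1) gives

$$\ell\ \ge\ \mu_0(1-e^{-d'/2})\ \ge\ \mu d'/2.$$

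The function $U$ decreases up to $P_1/P_0\in I$ and increases afterwards, so projection does not increase it. Every holding of a user other than $\mathsf M$ starts at $z_0$ or at the position of a pending deposit, and these lie in $I$. Its actual accumulated cost is therefore at least its $c_\mu$-cost along the projected walk.

Finally, let a victim swap at the rate $R_i(z)$. The position where her guard is tight lies in $I$. So projecting $z$ onto $I$ keeps the guard satisfied, and does not raise her rate.

The gain of $\mathsf M$ is thus at most the value of the projected walk under $c_\mu$, which is at most $F(\mu)$. ∎
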